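# The Price of Adaptive Allocation in A/B Testing with a Reinforcement Learning Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-term treatment effects in a single evolving system can be tested by fitting $q$ basis functions to its value functions with temporal difference learning. Under a design fixed in advance, this detects effects of order $T^{-1/2}$ even without positivity, provided the estimating equation is well conditioned. We determine what remains of this guarantee when the allocation is revised at interim analyses. With three or more stages and allocation probabilities at least $\epsilon$, the minimax rate is $\sqrt{\min(q,1/\epsilon)/T}$. This holds up to constants when $\epsilon\ge(\log q)/q$, and up to a factor $\sqrt{\log q}$ otherwise. Two policy updates can therefore make the average treatment effect essentially as hard to learn as the whole value function. In the Gaussian case one update cannot: it costs a factor between $q^{1/4}$ and $q^{3/8}$. We also exhibit an A/A experiment in which the type-I error of the sequential test of Shi et al. (2020) tends to one, under $\epsilon$-greedy allocation and under designs that satisfy all their stated conditions.

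## 1 Introduction

Online platforms often compare two strategies by switching one system between them over time. Each treatment can then affect later outcomes. Shi et al. (2020) model such experiments as Markov decision processes (MDPs), estimate the average treatment effect (ATE) with a growing number of basis functions, and monitor the test at a fixed number of interim stages.

Their method has two attractive features. It uses no inverse propensity weights, so it can handle deterministic allocation. It also lets the allocation respond to interim results. Their theory treats these features separately, since their adaptive designs must keep allocation probabilities away from zero and must converge.

This raises three questions. (i) Does the test survive $\epsilon$-greedy allocation, which need not converge under the null? (ii) Can any procedure combine adaptivity with freedom from positivity? (iii) Does it help that the allocation is revised only a few times?

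### 1.1 Contributions

First, we answer (i) in the negative. In an A/A experiment, the test statistic diverges at rate $\sqrt q$. Uniform convergence of the allocation does not prevent divergence, so Theorems 1 and 2 of Shi et al. need a further condition under adaptive designs.

Second, our main result answers (ii) by a lower bound for all procedures. Suppose the linear model is exactly correct, the design is known, and the matrix inverted by temporal difference learning is well conditioned. Three stages can still raise the smallest detectable effect from $T^{-1/2}$ to $\sqrt{\min(q/\log q,1/\epsilon)/T}$. We give an upper bound that matches apart from the logarithm.

Third, we show that three is the smallest number of stages with this property in the Gaussian case. Two stages rule out the parametric rate, but are polynomially easier than three.

### 1.2 Related work

Lai and Wei (1982) proved normality of least squares under a stability condition on the design. The bias caused by adaptive sampling is studied by Nie et al. (2018). Remedies include those of Deshpande et al. (2018), Zhang et al. (2020), Hadad et al. (2021) and Leiner et al. (2026). An exercise in Lattimore and Szepesvári (2020, Chapter 20) shows that coordinatewise biases of least squares can accumulate to the square root of the dimension. Our toy example uses this known mechanism, which says nothing about other estimators.

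The closest results are the lower bounds for adaptive linear regression of Lattimore (2023), Khamaru et al. (2021) and Lin et al. (2023). They show that the squared error for one coordinate can exceed its nominal variance by a factor proportional to the dimension, with a further logarithm. Their designs choose real-valued covariates freely and revise them an unbounded number of times. We borrow the idea of steering one covariate by a posterior mean of the other coefficients. Our construction needs only two revisions, binary treatments and states that the experimenter cannot choose. It also keeps the design well conditioned and gives the sharp dependence on $\epsilon$.

Our upper bounds use standard ideas from linear off-policy evaluation (Duan and Wang, 2020) and doubly robust estimation (Kallus and Uehara, 2022).

### 1.3 Organization of the paper

Section 2 defines the problem. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

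## 2 Problem formulation

### 2.1 Model and designs

At time $t$ we observe a state $S_t\in[0,1]^d$, a treatment $A_t\in\{0,1\}$ and a reward $Y_t$. Given everything that precedes it, $Y_t$ has mean $r_{A_t}(S_t)$. Given everything that precedes it, $S_{t+1}$ has density $p_{A_t}(S_t,\cdot)$.

Let $V_a$ be the value of always assigning $a$, with discount factor $\gamma\in(0,1)$. Taking the reference distribution to be uniform, the ATE is $\tau=\int(V_1-V_0)$. We test $H_0:\tau\le0$ against $H_1:\tau>0$.

A *$(K,\epsilon)$-design* divides $T$ periods into $K$ equal stages. In stage $k$ it assigns $A_t=1$ with probability $b_k(S_t)\in[\epsilon,1-\epsilon]$. The function $b_1$ is fixed. Later functions may depend on earlier stages and on independent randomization. This is design D3 of Shi et al., except that $\epsilon$ may be small or zero.

For a vector $\Psi$ of at most $q$ basis functions, let $U=\int\Psi$ and
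$$\hat\Sigma_a=\frac1T\sum_{t<T}\mathbb I(A_t=a)\Psi(S_t)\{\Psi(S_t)-\gamma\Psi(S_{t+1})\}^\top,\qquad \hat\eta_a=\frac1T\sum_{t<T}\mathbb I(A_t=a)\Psi(S_t)Y_t.$$
Their estimator is $\hat\tau_{\rm TD}=U^\top(\hat\beta_1-\hat\beta_0)$, where $\hat\beta_a=\hat\Sigma_a^{-1}\hat\eta_a$. Their final test statistic is $Z=\sqrt T\hat\tau_{\rm TD}/\hat\sigma$, where $\hat\sigma^2=\sum_aU^\top\hat\Sigma_a^{-1}\hat\Omega_a\hat\Sigma_a^{-\top}U$. Here $\hat\Omega_a$ is the average of $\mathbb I(A_t=a)\Psi(S_t)\Psi(S_t)^\top$ times the squared temporal difference residual.

### 2.2 Conditions and minimax risk

Fix a constant $C_0$. Norms are Euclidean or spectral.

**A1.** The densities $p_a$ lie in $[1/C_0,C_0]$, and $S_0$ has density at most $C_0$. Also $|r_a|\le1$, and conditional fourth moments of rewards are at most $C_0$.

**A2.** The eigenvalues of $\int\Psi\Psi^\top$ lie in $[1/C_0,C_0]$, and $\sup\|\Psi\|^2\le C_0q$. Moreover $V_a=\Psi^\top\beta_a$ for some $\beta_a$.

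**A3.** For each $a$, $\Pr(\|\hat\Sigma_a^{-1}\|>C_0)\le T^{-2}$ and $\|\Lambda_a^{-1}\|\le C_0$. Here $\Lambda_a=\mathbb E\,\Psi(S)\{\Psi(S)-\gamma\Psi(S')\}^\top$, with $S$ stationary under $b_1$ and $S'\sim p_a(S,\cdot)$.

Condition A3 says that the estimating equation is well conditioned, both on the collected data and on the whole state population. Define
$$R_K(\epsilon)=\sup_{\Psi,\ (K,\epsilon)\text{-design}}\ \inf_{\hat\tau}\ \sup_{\text{MDPs satisfying A1–A3}}\{\mathbb E(\hat\tau-\tau)^2\}^{1/2}.$$
The estimator may be tailored to the basis and to the design.

Let $R_K^{\rm G}(\epsilon)\le R_K(\epsilon)$ be the same quantity in the *Gaussian case*. There the states are independent and uniform, rewards are $N(r_a(s),1)$, and the span of $\Psi$ contains the constants.

Throughout, $K$ is fixed, $T$ is sufficiently large, $0\le\epsilon\le1/4$ and $2\le q\le\sqrt T/\log T$. This includes the range of $q$ used by Shi et al. Positive constants $c,C$ do not depend on $T,q,\epsilon$.

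## 3 Main results

### 3.1 A toy example

Let the states be independent and uniform on $[0,1]$, and let the rewards be independent fair signs. The treatment affects nothing. Let $\Psi$ consist of the normalized indicators of $q$ equal intervals. Use two stages, with
$$b_1=3/4,\qquad b_2(s)=1/2+\delta\,\mathrm{sign}\{\hat V_1(s)-\hat V_0(s)\}.$$
Here $\hat V_a$ is the temporal difference estimate from the transitions within stage 1, and $\delta=\delta_T>0$ is bounded away from $1/2$.

**Theorem 1 (Type-I error).** *If $\delta\sqrt q\to\infty$, then $Z\to\infty$ in probability. Hence any rejection boundary that is bounded in probability is crossed with probability tending to one.*

The bootstrap boundary of Shi et al. is bounded whenever a fixed part of the level is spent at the last stage. A constant $\delta$ gives their $\epsilon$-greedy rule.

Now take $\delta=q^{-1/4}$ with $q\to\infty$ and $q=o(\sqrt T/\log T)$. The transition density is one, and $b_2\to1/2$ uniformly, so their condition C1 holds. The Q-functions vanish and the marginalized density ratios are constant on the intervals, so C2 holds without approximation error. The rewards are bounded and have variance one, so C3 holds. Their type-I error guarantee therefore fails as stated for D3. This does not concern their non-adaptive designs.

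### 3.2 The minimax rate

**Theorem 2 (Upper bounds).** *For every $\epsilon$, $R_1(\epsilon)\le C/\sqrt T$. For every $K$,*
$$R_K(\epsilon)\le C\sqrt{\min(q,1/\epsilon)/T}.$$

By Chebyshev's inequality, these estimators give level-$\alpha$ tests whose power tends to one when $\tau$ is of larger order than the bound. Thus the loss in the toy example is avoidable. Our main theorem shows that a similar loss is unavoidable when $\epsilon$ is small.

**Theorem 3 (Lower bound for all procedures).** *Fix $K\ge3$ and $\eta>0$, and let $C_0$ be sufficiently large in terms of $K,\gamma,\eta$. There are a basis and a $(K,\epsilon)$-design with the following property. Every test that has level $\alpha$ under A1–A3 has power at most $\alpha+\eta$ against some MDP satisfying A1–A3 with*
$$\tau\ge c\sqrt{\frac{\min(q/\log q,\,1/\epsilon)}{T}}.$$
*This holds within the Gaussian case, and also with rewards in $\{-1,1\}$. The same rate is a lower bound for $R_K^{\rm G}(\epsilon)$.*

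We make two remarks. First, for $\epsilon\ge(\log q)/q$ the rate is exactly $(\epsilon T)^{-1/2}$. The variance inflation familiar from inverse propensity weighting is then necessary, although it is avoidable with one stage. Second, for $\epsilon=0$ the rate is essentially $\sqrt{q/T}$, at which the entire value function can be estimated in $L^2$.

### 3.3 An overview of the construction

We hide a sign $\zeta$ that determines the sign of the ATE. Stage 1 measures many small effects $\theta_j$ with noise.

Stage 2 measures angles whose prior law is rotated by an amount proportional to $\zeta\theta_j$. Ordinarily, comparing these angles with the first-stage data would reveal $\zeta$. The design cancels the predictable part of each rotation with a covariate whose coefficient is $\zeta$. It writes the required correction in binary and spreads the digits over several cells, as in additive secret sharing.

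The data now have almost the same law under both signs. However, the angles still predict the *unresolved* part of $\theta_j$, in a direction set by $\zeta$. Stage 3 uses this prediction to select subpopulations whose bias cancels the ATE.

### 3.4 A single policy update

**Theorem 4 (Two stages).** *For sufficiently large $C_0$,*
$$c\,q^{1/4}/\sqrt T\le R_2^{\rm G}(0)\le C\,q^{3/8}/\sqrt T.$$

The upper bound covers every two-stage design, however irregular its dependence on the first-stage data. Hence the number of stages in Theorem 3 cannot be reduced in the Gaussian case.

## 4 Discussion

Under a fixed design, a well-conditioned estimating equation is enough for the parametric rate. Under an adaptive design it is not, even without carryover. The positivity requirement in D3 therefore cannot be replaced by such a condition, whichever test is used.

Three limits should be noted. We have not closed the logarithmic gap for $\epsilon<(\log q)/q$, nor found the exact two-stage exponent. The upper bound in Theorem 4 is nonconstructive and uses Gaussian noise. Finally, our lower bounds use specially built piecewise constant bases, whose span need not contain the density ratio. We do not claim them for B-splines.

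## Appendix: Technical proofs

### A.1 A concentration lemma

We use two inequalities for martingale differences $D_t$.

* Suppose they are $q\times q$ matrices of norm at most $R$, and both predictable quadratic variations have norm at most $v$. Then $\Pr(\|\sum D_t\|\ge x)\le2q\exp\{-x^2/(2v+2Rx/3)\}$ (Tropp, 2011).
* In a Hilbert space, $\mathbb E\|\sum D_t\|^4\le C\,\mathbb E(\sum\mathbb E_{t-1}\|D_t\|^2)^2+C\sum\mathbb E\|D_t\|^4$ (Pinelis, 1994).

Let $\mathcal G_t$ be the history just before $S_t$ is drawn. Let $w_t\in[0,W]$ be determined by $(\mathcal G_t,S_t,A_t)$, with $\mathbb E(w_t\mid\mathcal G_t,S_t)\le1$ and $1\le W\le q$. Put
$$M_t=w_t\Psi(S_t)\{\Psi(S_t)-\gamma\Psi(S_{t+1})\}^\top.$$

**Lemma 1.** *Assume A1 and the bounds on $\Psi$ in A2, allowing $\gamma=0$. Over a block of at least $cT$ consecutive times, let $\bar M$ and $\bar D$ be the averages of $M_t$ and of $M_t-\mathbb E(M_t\mid\mathcal G_t)$. Let $v$ be a unit vector known before the block.*

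*(a) For $0<x\le1$, $\Pr(\|\bar D\|>x)\le4q\,e^{-cx^2T/(Wq)}$. Also $\mathbb E\|\bar D^\top v\|^4\le C(Wq/T)^2$.*

*(b) Suppose the block lies in stage 1 and $w_t$ is a fixed function of $(S_t,A_t)$. Let $M_\infty$ be the stationary mean of $M_t$. Then $\mathbb E\|(\bar M-M_\infty)^\top v\|^4\le C(Wq/T)^2$, and $\Pr(\|\bar M-M_\infty\|>x)\le C_x(q/T)^2$ for each fixed $x>0$.*

*Proof.* We have $\|M_t\|\le CWq$. The density bounds show that, given $\mathcal G_t$, the expectations of $M_tM_t^\top$ and $M_t^\top M_t$ have norm at most $CWq$. Since $M_t$ is $\mathcal G_{t+2}$-measurable, the centered terms at even times and at odd times each form martingale differences. The two inequalities give (a).

In (b), for $t\ge1$, $\mathbb E(M_t\mid\mathcal G_t)$ is a function of $(S_{t-1},A_{t-1})$. For all $t$ its spectral norm is at most $C$, so its Frobenius norm is at most $C\sqrt q$. The chain satisfies Doeblin's condition, so the solution of the associated Poisson equation has Frobenius norm at most $C\sqrt q$. By the resulting martingale decomposition, the average of these conditional means is within $C\sqrt{q/T}$ of $M_\infty$ in $L^4$. Combine this with (a), noting that $T/(Wq)\ge\log^2T$. ∎

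Suppose the states are independent and uniform, and $\Psi^\top u=1$. Define
$$\Gamma_a=\int\bar b_a\Psi\Psi^\top,\qquad L=I-\gamma uU^\top,$$
where $\bar b_a(s)$ is the probability of treatment $a$ averaged over stages. Since $U^\top u=1$, the inverse $L^{-1}=I+\gamma uU^\top/(1-\gamma)$ is bounded. Let $\hat\Gamma_a$ denote $\hat\Sigma_a$ with $\gamma=0$. By Lemma 1(a), with probability at least $1-T^{-2}$,
$$\|\hat\Sigma_a-\Gamma_aL\|+\|\hat\Gamma_a-\Gamma_a\|\le C\sqrt{q\log T/T}.\tag{1}$$

### A.2 Proof of Theorem 1

Here $\|\hat\eta_a\|=O_p(\sqrt{q/T})$, and $\Gamma_a$ is diagonal with bounded inverse. By (1),
$$\hat\beta_a=L^{-1}\Gamma_a^{-1}\hat\eta_a+o_p(T^{-1/2})\tag{2}$$
in norm. The same expansion holds for the first-stage estimator.

Put $N=T/(2q)$, $\pi_1=3/4$, $\pi_0=1/4$ and $x_a=\pi_a+1/2$. Let $\sqrt N\,w_{aj}$ be the sum of first-stage rewards under treatment $a$ in interval $j$. Let $s_j$ be the sign that $b_2$ uses there. Then $2\Gamma_1$ and $2\Gamma_0$ have entries $x_1+\delta s_j$ and $x_0-\delta s_j$.

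Second-stage rewards contribute $O_p(T^{-1/2})$ to $\hat\tau_{\rm TD}$, because their weights in (2) are predictable. Use $(x\pm\delta s_j)^{-1}=(x\mp\delta s_j)/(x^2-\delta^2)$ and $U^\top L^{-1}=U^\top/(1-\gamma)$. This gives
$$(1-\gamma)\hat\tau_{\rm TD}=-\frac{\delta}{\sqrt N}\sum_a\frac{q^{-1}\sum_js_jw_{aj}}{x_a^2-\delta^2}+O_p(T^{-1/2}).\tag{3}$$

Let $\Delta_j=w_{1j}/\pi_1-w_{0j}/\pi_0$. By (2), $s_j=\mathrm{sign}(\Delta_j+e_j)$ with $q^{-1}\sum e_j^2=O_p(1/q)$. For any two intervals, the four variables $w_{aj}$ converge to independent $N(0,\pi_a)$ variables and have bounded fourth moments.

It follows that $s_j=\mathrm{sign}(\Delta_j)$ outside an $o_p(1)$ fraction of intervals. By Cauchy–Schwarz, that fraction is negligible in the averages in (3). Computing the limiting mean and variance gives
$$q^{-1}\sum_js_jw_{aj}\to(2a-1)c_*\quad\text{in probability},\qquad c_*=\sqrt{\pi_0\pi_1}\;\mathbb E|N(0,1)|.$$
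Since $x_0<x_1$, equation (3) yields $\sqrt T\hat\tau_{\rm TD}\ge c\delta\sqrt q$ with probability tending to one.

Finally, $\sup|\Psi^\top\hat\beta_a|=O_p(q/\sqrt T)$, so the residuals are uniformly $O_p(1)$. By (1), $\hat\sigma=O_p(1)$. ∎

### A.3 Proof of Theorem 2

Fix $a$ and drop it from the notation. It suffices to estimate $U^\top\beta$. Both $\|U\|$ and $\|\beta\|$ are bounded.

The errors $\varepsilon_t=Y_t+\gamma V(S_{t+1})-V(S_t)$ are conditionally centered on $\{A_t=a\}$ and have bounded fourth moments. Put $\bar\xi=T^{-1}\sum\mathbb I(A_t=a)\Psi(S_t)\varepsilon_t$. Reset $\hat\beta$ to zero when $\|\hat\Sigma^{-1}\|>C_0$. Otherwise $\hat\beta-\beta=\hat\Sigma^{-1}\bar\xi$. Under any design, the martingale moment inequality and A3 give
$$\mathbb E\|\hat\beta-\beta\|^4\le C(q/T)^2.\tag{4}$$
This proves the bound $C\sqrt{q/T}$.

*One stage.* By A3 and Lemma 1(b), the stationary mean $\Sigma$ of $\hat\Sigma$ has a bounded inverse. Put $v=\Sigma^{-\top}U$. Outside an event of probability at most $T^{-2}$,
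$$U^\top(\hat\beta-\beta)=v^\top\bar\xi+v^\top(\Sigma-\hat\Sigma)(\hat\beta-\beta).$$
The two terms have $L^2$ norms at most $C/\sqrt T$ and $Cq/T$.

*The case $\epsilon\ge1/q$.* Split stage 1 into two blocks of comparable length, separated by one period. Use weights $w_t=\mathbb I(A_t=a)/\Pr(A_t=a\mid S_t)$, so that $W=1/\epsilon$ and $M_\infty=\Lambda$. Let $\hat\Lambda_i$ be the average of $M_t$ in block $i$.

Put $v=\Lambda^{-\top}U$. Let $\hat v=\hat\Lambda_1^{-\top}U$ if $\|\hat\Lambda_1^{-1}\|\le2C_0$, and $\hat v=0$ otherwise. In the first case $\hat v-v=\hat\Lambda_1^{-\top}(\Lambda-\hat\Lambda_1)^\top v$. Lemma 1(b) therefore bounds the $L^4$ norm of
$$U-\hat\Lambda_2^\top\hat v=\Lambda^\top(v-\hat v)+(\Lambda-\hat\Lambda_2)^\top\hat v$$
by $C\sqrt{q/(\epsilon T)}$.

Let $\tilde\eta$ be the average of $w_t\Psi(S_t)Y_t$ in block 2. The estimator $U^\top\hat\beta+\hat v^\top(\tilde\eta-\hat\Lambda_2\hat\beta)$ has error
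$$\hat v^\top(\tilde\eta-\hat\Lambda_2\beta)+(U-\hat\Lambda_2^\top\hat v)^\top(\hat\beta-\beta).$$
The first term is a martingale average with variance at most $C/(\epsilon T)$. By (4), the second has $L^2$ norm at most $Cq/(T\sqrt\epsilon)\le C/\sqrt{\epsilon T}$. ∎

### A.4 Proof of Theorem 3

Take independent uniform states, $r_0=0$ and $r_1=r$. Then $\tau=\int r/(1-\gamma)$. Let $\mathcal L(\mu)$ be the Gaussian or the $\pm1$ reward law with mean $\mu$, clipping $\mu$ to $[-1/2,1/2]$. In both cases
$$\mathrm{KL}\{\mathcal L(\mu),\mathcal L(\mu')\}\le2(\mu-\mu')^2.\tag{5}$$

Let $h>0$ be a small constant. Let $n$ be the largest integer such that $\epsilon n\le h^2$ and $n(J+2)\le q$, where $J=\lceil\log_2(n/h^2)\rceil$.

We may assume $n$ exceeds any given constant. Otherwise the claimed rate is $T^{-1/2}$, and it follows from (5) with $\Psi=1$, $b_k=1/2$ and $r=\pm h/\sqrt T$. Thus $n\asymp\min(q/\log q,1/\epsilon)$. For $l=1,\dots,J$ set
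$$\sigma=h\sqrt{n/T},\qquad N=\frac{(1-\epsilon)T}{6KnJ},\qquad c_l=\frac{100\,l}{\sqrt N},\qquad v_l=\frac{n2^{-l}}{h^2}.$$
In this proof, $C$ depends only on $K$.

**Part 1: The basis.** Divide the state space into three regions of equal volume. Divide regions 1 and 3 into $n$ equal cells each, indexed by $j$. Divide region 2 into $nJ$ equal cells, indexed by $(j,l)$. Halve every cell, and let $H(s)=\pm1$ identify the half.

Consider the linear space of functions
$$r=\begin{cases}\theta_j&\text{in cell }j\text{ of region 1},\\ f_{jl}-Hc_l2^{-l}\lambda&\text{in cell }(j,l)\text{ of region 2},\\ g_j-H(\theta_j-\bar\theta)&\text{in cell }j\text{ of region 3},\end{cases}\qquad\lambda=\frac{\bar g-\bar\theta}{\kappa\sigma}.\tag{6}$$
The free parameters are $\theta,f,g$, and bars denote averages. The number $\kappa\in[1/4,1]$ is specified in Part 3. The space contains the constants, so it contains both value functions.

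Let $\Phi$ be the orthonormal vector of cell indicators. Then (6) reads $r=\Phi^\top x+H\Phi^\top Bx$ for a matrix $B$, and we take $\Psi=\Phi+HB^\top\Phi$. Since
$$J^{-1}\sum_lc_l^24^{-l}\le Cn/T,\tag{7}$$
we have $\|B\|\le C/h$. Also $\int\Psi\Psi^\top=I+B^\top B$ and $\|\Phi\|^2\le3q$. Hence A2 holds for large $C_0$.

The design selects one half of each cell. In stage $k\le3$ it treats with probability $1-\epsilon$ on the selected halves of region $k$, and with probability $\epsilon$ elsewhere. Later stages repeat the policy of stage 3. If $E$ is the diagonal matrix of selected signs, then
$$\Gamma_1\succeq\frac3{8K}(I+EB)^\top(I+EB),\qquad\Gamma_0\succeq\frac3{4K}I.$$
With the regions ordered as $1,3,2$, the matrix $EB$ is strictly block triangular. Thus $(I+EB)^{-1}=I-EB+(EB)^2$ is bounded uniformly in $E$. Now (1) and $\Lambda_a=(I+B^\top B)L$ give A3 for large $C_0$, however the halves are selected.

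**Part 2: The priors and the selection rule.** For $\zeta=\pm1$, define a prior as follows. Let $z_j$ be independent fair signs, and put $\theta_j=\sigma z_j$.

For $F\in\mathbb R^J$ write $F^+=\sum_lF_l$. Let $\varphi$ be the density of $N\{0,\mathrm{diag}(v_l)\}$. Given $z$, draw independent vectors $F_j$ with densities
$$\varphi(F)\{1+\cos(F^+-\zeta\pi z_j/4)\}/Z_0.$$
The normalizer is $Z_0=1+e^{-v/2}/\sqrt2$, where $v=\sum_lv_l\ge1/(2h^2)$. It does not depend on $z_j$ or $\zeta$.

Let $\xi$ be an independent $N(0,n\sigma^2h^{-2}I_n)$ vector projected onto $\{\sum_j\xi_j=0\}$. Set
$$f_{jl}=c_lF_{jl},\qquad g_j=\bar\theta+\zeta\kappa\sigma+\xi_j.$$
Then $\lambda=\zeta$. All the Gaussian scales in $r$ are at most $C/(h\log T)$, and the density of $F_j$ is at most $2\varphi$. Hence $\sup|r|\le1/2$ with prior probability $1-o(1)$. On this event there is no clipping and A1 holds.

Call an observation in stage $k\in\{1,2\}$ *main* if it is treated and lies in a selected half of region $k$. The design uses only main observations.

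1. In region 1, select $H=1$.
2. Let $m_j$ be the posterior mean of $z_j$ given the main observations in its cell. Choose signs $e_{jl}$ so that $d_{jl}=2^{-l}e_{jl}$ satisfies $|d_j^+-\arctan m_j|\le2^{-J}$. This is possible since $|\arctan m_j|<1$. Select half $e_{jl}$ of cell $(j,l)$. The mean there is $c_lX_{jl}$, where $X_j=F_j-\zeta d_j$.
3. Let $\hat X_{jl}$ be the average main reward in cell $(j,l)$ divided by $c_l$, or zero if there is none. Draw independent signs $e_j$ with means $\sin\hat X_j^+$. Select half $e_j$ of cell $j$ in region 3.

These rules do not involve $\zeta$.

**Part 3: The selection bias.** The counts of main observations in the two stages are independent multinomial vectors. Their law depends neither on the parameters nor on the selected halves.

Each vector has density at most $C$ relative to independent Poisson counts with the same means. Indeed, with $m=T/K$ trials, total main probability $p\le1/2$ and total count $k$, the density ratio is
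$$\frac{\Pr[\mathrm{Poi}\{m(1-p)\}=m-k]}{\Pr\{\mathrm{Poi}(m)=m\}},$$
which is bounded by Stirling's formula.

With Poisson counts, the products $e_jz_j$ are i.i.d. Define $\kappa$ as their mean when $\lambda=\zeta=1$. This definition does not involve region 3, so it is not circular. Negating $\zeta$, $F$ and the second-stage main rewards negates $\sin\hat X_j^+$. The mean is therefore $\zeta\kappa$ in general. For the actual counts, the density bound gives
$$\mathbb E(\overline{ez}-\zeta\kappa)^2\le C/n.\tag{8}$$

We check that $\kappa\ge1/4$. For $\zeta=1$, Gaussian integration gives
$$\mathbb E(z_j\sin X_j^+\mid z_j,d_j)=\tfrac12\sin(\pi/4-z_jd_j^+)+O(e^{-v/2}).$$
By (5) and Pinsker's inequality, $\mathbb E|m_j|\le h$. So $\mathbb E|d_j^+|\le2h$.

For a Poisson count $N'$ with mean $N$, we have $\mathbb E(1/N';N'\ge1)\le2/N$. Empty cells and clipping have probability $o(1)$. Hence
$$\mathbb E|\sin\hat X_j^+-\sin X_j^+|\le\Big\{\sum_l\frac{2}{Nc_l^2}\Big\}^{1/2}+o(1)\le0.02+o(1).$$
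Thus $\kappa\ge0.35-0.02-O(h)-o(1)\ge1/4$ for small $h$.

**Part 4: The two data laws are close.** Generate the parameters and the main observations first. These, with the design's randomization, fix all selected halves. Next generate the remaining states and treatments, and finally the non-main rewards. This order is legitimate because the design ignores non-main rewards.

Put $\nu_j=\xi_j-\sigma(e_jz_j-\overline{ez})$. On the selected half of cell $j$ in region 3,
$$r-\nu_j=\sigma(\zeta\kappa-\overline{ez})+(1+e_j)\bar\theta.$$
By (8), the maximum over $j$ of the square of this difference has expectation at most $C\sigma^2/n=Ch^2/T$. The mean on the other half differs from that on the selected half by at most $4\sigma$.

Now replace the means of all treated non-main rewards by $0$ in region 1, by $c_lX_{jl}$ in region 2, and by $\nu_j$ in region 3. Outside the selected halves of region 3, such observations arise only through the treatment probability $\epsilon$. By (5) and (7), the Kullback–Leibler cost is at most
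$$C(h^2+\epsilon T\sigma^2+\epsilon n)\le Ch^2.$$

The data now depend on $\xi$ only through $\nu$. Replace $\nu$ by $\xi$. This removes a Gaussian shift of squared norm at most $n\sigma^2$ within the zero-sum hyperplane, at cost at most $h^2/2$.

After these changes, the data are generated from the first-stage main observations and $(X_j)_j$ by a mechanism that does not involve $\zeta$. The law of the first-stage main observations does not involve $\zeta$ either. Given them, the $X_j$ are independent, and averaging over $z_j$ gives
$$\mathbb E\cos(x-\zeta\pi z_j/4)=\frac{\cos x+\zeta m_j\sin x}{\sqrt2}=\rho_j\cos(x-\zeta\arctan m_j),$$
where $\rho_j=\{(1+m_j^2)/2\}^{1/2}\le1$. So $X_j$ has conditional density
$$p_\zeta(X)=\varphi(X+\zeta d_j)\big[1+\rho_j\cos\{X^++\zeta(d_j^+-\arctan m_j)\}\big]/Z_0.$$

The design has made the phase at most $2^{-J}$ in absolute value. Bound the squared Hellinger distance between the Gaussian factors by their divergence, and use $(\sqrt x-\sqrt y)^2\le|x-y|$ for the other factors. This gives
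$$\int(\sqrt{p_1}-\sqrt{p_{-1}})^2\le8\sum_l\frac{4^{-l}}{v_l}+4\cdot2^{-J}\le\frac{12h^2}n.$$
Squared Hellinger distance is subadditive over independent coordinates. Combining this with Pinsker's inequality for the two replacements, the original mixture laws are within $Ch$ in total variation.

**Part 5: The two ATEs are separated.** From (6),
$$3(1-\gamma)\tau=\zeta\kappa\sigma+2\bar\theta+\bar f.$$
We have $\mathbb E\bar\theta^2=\sigma^2/n$. Marginally the $F_j$ are independent and symmetric, with densities at most $2\varphi$. Therefore
$$\mathbb E\bar f^2\le\frac2{nJ^2}\sum_lc_l^2v_l\le\frac{C\sigma^2}{Jh^4}.$$
For large $n$, with prior probability at least $1-h$, conditions A1–A3 hold and $\zeta\tau\ge\sigma/24$.

Conditioning each prior on this event leaves the mixture laws within $Ch$ of each other. Choose $h$ so that $Ch\le\min(\eta,1/2)$. A level-$\alpha$ test then has average power at most $\alpha+\eta$ under the prior with $\zeta=1$. Applying the same total variation bound to the sign of an estimator gives the risk bound. ∎

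### A.5 Proof of Theorem 4

The quantity in the next lemma is the one that governs the derivative of the minimum mean squared error in Gaussian noise (Guo et al., 2011).

**Lemma 2.** *Let $\vartheta\in\mathbb R^p$ have a finitely supported prior, and let $X=\vartheta+\varepsilon$ with $\varepsilon\sim N(0,I_p)$. Then $P=\mathrm{cov}(\vartheta\mid X)$ satisfies $\mathbb E\,\mathrm{tr}P^2\le5p^{3/2}$. In particular, $\mathbb E\|P\|\le3p^{3/4}$.*

*Proof.* The posterior mean $m(X)$ has Jacobian $P$. Let $Q=\|\vartheta-m\|^2$. Gaussian integration by parts gives
$$\mathbb E\,Q(\|\varepsilon\|^2-p)=\mathbb E\,\varepsilon^\top\nabla_\varepsilon Q=-2\,\mathbb E\,\varepsilon^\top P(\vartheta-m)=2\,\mathbb E\,\mathrm{tr}P^2.$$
The last step writes $\varepsilon=(X-m)-(\vartheta-m)$ and conditions on $X$.

Since $\vartheta-m=\mathbb E(\varepsilon\mid X)-\varepsilon$, we have $\mathbb EQ^2\le16\,\mathbb E\|\varepsilon\|^4\le48p^2$. Apply Cauchy–Schwarz with $\mathrm{Var}\|\varepsilon\|^2=2p$. ∎

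**Upper bound.** For a dominated experiment with a compact action interval and bounded continuous loss, the minimax risk equals the supremum of Bayes risks over finitely supported priors (Le Cam, 1986, Chapter 2). Fix such a prior.

Stack the coefficients of $r_0$ and $r_1$ in a vector $x$, so that $\tau=\bar U^\top x$ with $\|\bar U\|\le C$. The rewards follow a Gaussian linear regression with parameter $x$. Let $D_1,D_2$ be its unnormalized Gram matrices in the two stages.

By A3 and (1), $D_1+D_2\succeq cTI$ except with probability $O(T^{-2})$. On the exceptional event, estimate $\tau$ by zero. Otherwise let $w=(D_1+D_2)^{-1}\bar U$. Then
$$\tau=w^\top D_1x+w^\top D_2x,\qquad w^\top(D_1+D_2)w\le C/T.$$

The vector $w$ does not depend on second-stage rewards. Weighting these rewards by the inner products of $w$ with their regressors therefore estimates $w^\top D_2x$ without bias, with variance $w^\top D_2w$.

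Given the first-stage states and treatments, the first-stage rewards are equivalent to observing $\vartheta=D_1^{1/2}x$ with standard Gaussian noise in at most $2q$ dimensions. Given stage 1, the matrix $D_2$ is independent of $x$. Estimating $w^\top D_1x$ by $w^\top D_1^{1/2}m(X)$ thus has Bayes risk at most
$$(C/T)\,\mathbb E\|P\|\le Cq^{3/4}/T.$$

**Lower bound.** For bounded $q$, use the two-point argument in A.4. Otherwise keep only regions 1 and 3 of (6), each with volume $1/2$ and $n=\lfloor q/2\rfloor$ cells. Treat their selected halves in stages 1 and 2 respectively. Conditions A2 and A3 follow as in Part 1 of A.4. Put $\theta=\sigma z$, with $\sigma=h\sqrt{n/T}$ and $h=10^{-3}$.

*Step 1: A code at its decoding threshold.* We use the random coding method (see Polyanskiy et al., 2010). Initially let $z$ be uniform on $\{\pm1\}^n$, and define $m_j$ as before. The log ratio of posterior to prior at $y$ is
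$$i(y)=\sum_j\log(1+y_jm_j).$$
With Poisson counts, the summands of $i(z)$ are i.i.d. They are at most $\log2$, fall below $-t$ with probability at most $e^{-t}$, and have mean at most $h$. By the Poisson comparison and Chebyshev's inequality, $i(z)$ lies with probability at least $3/4$ in a fixed interval of length $C\sqrt n$ below $hn+C\sqrt n$.

Given the data, $z$ is a posterior draw. So with probability at least $1/2$, the set $\{y:i(y)\le i(z)\}$ has posterior mass at least $1/2$. By pigeonholing, there is a number $x\le hn+C\sqrt n$ such that, with probability at least $c/\sqrt n$,
$$x-1<i(z)\le x\quad\text{and}\quad2^{-n}\sum_ye^{i(y)}\mathbb I\{i(y)\le x\}\ge\tfrac12.\tag{9}$$
In particular, $e^x\ge1/2$.

Form a codebook from $z$ and $\lceil16e^x\rceil$ further independent uniform words $y_k$. Let $W=\sum_ke^{i(y_k)}$, and condition on $z$ and on data satisfying (9). The part of $W$ with $i(y_k)\le x$ has mean at least $8e^x$ and variance at most $e^x$ times its mean. Also $\mathbb EW\le18e^x$. Chebyshev's and Markov's inequalities give $4e^x\le W\le72e^x$ with probability at least $1/4$.

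On this event, the posterior weight of $z$ within the codebook lies in $[c,1/5]$. The largest posterior weight $w_*$ then satisfies $w_*(1-w_*)\ge c$.

By Hoeffding's inequality and a union bound, except with probability $e^{-cn}$, all words satisfy $|\bar y|\le0.1$ and all pairs satisfy $|y^\top y'|\le0.1n$. The words are exchangeable. Hence some fixed codebook has these two properties and, under the uniform prior on it,
$$\mathbb E\,w_*(1-w_*)\ge c/\sqrt n.$$

*Step 2: The design.* Use this prior for $z$, and let the $g_j$ be independent $N(0,n\sigma^2)$. In stage 2, select the halves given by the most probable codeword $e$. Reveal to the estimator the exact second-stage means $\mu_j=g_j-e_j(\theta_j-\bar\theta)$. Then
$$2(1-\gamma)\tau=\bar\mu+\sigma\{e^\top z/n+(1-\bar e)\bar z\}.$$
The term in braces is at least $0.89$ if $z=e$, and at most $0.21$ otherwise.

Given stage 1, any two codewords give Gaussian laws for $\mu$ whose centers are at most two standard deviations apart. Every rule for deciding whether $z=e$ therefore errs with conditional probability at least $c\,w_*(1-w_*)$. The Bayes risk is thus at least $c\sigma^2/\sqrt n\ge c\sqrt q/T$.

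Estimators may be truncated to $[-2/(1-\gamma),2/(1-\gamma)]$. By Gaussian tails, the part of the prior with $\sup|r|>1$ then contributes $o(1/T)$ to the risk. Removing it and taking square roots completes the proof. ∎
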